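# Prime numbers and almost global polygon formation in intrinsic encirclement control on odd rings

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the global behavior of the active group in the planar encirclement game of Zhou, Xu, Li, Wahlberg and Hu, when the number $m\ge3$ of active players is odd and their graph is therefore a ring. The feedback strategies are left unchanged. We prove that the stable shapes of this group are exactly the regular star configurations in which neighbors subtend an obtuse angle at the center, and that almost every trajectory converges to one of them. Consequently, the active players occupy all vertices of a regular $m$-gon from almost every initial state if and only if $m$ is prime. For each divisor $d$ of $m$ with $1<d<m$, an open set of initial states makes them merge into $d$ clusters. For every odd $m$, an explicit condition on the gains ensures that the passive group is eventually contained from almost every initial state.

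## 1 Introduction

In intrinsic formation control, a pattern is produced by the interaction graph and the geometry of the state space, with no reference shape in the controller [2,3]. Zhou et al. [1] brought this idea to a game between two groups in the plane. Each active player is attracted to the center of the passive group and repelled by its own neighbors. For odd $m$ the neighbors form a ring, and the target is the regular $m$-gon on which neighbors are as far apart as possible. The convergence analysis in [1] is local. The ring is motivated there by parity: an odd number of players cannot merge in pairs.

Nine players could still merge in triples. This raises the question of which arithmetic property of $m$ makes the ring work when it starts far from the target.

Global results are available when the agents are confined to a sphere or a circle. On the sphere, a repulsive odd ring becomes evenly spaced on a great circle from almost all initial states [2]. On the circle, regular stars are the twisted states of oscillator rings, with their familiar right-angle stability threshold [4]. General gradient couplings are studied in [5], and almost global convergence to twisted states of discrete Huygens rings is proved in [6]. Even spacing on a prescribed manifold is treated in [7]. In the plane, stability has been analyzed for circular formations in cyclic pursuit [8,9], and twisted states with free amplitudes are studied in [10].

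These results do not settle the question for the law of [1]. Its equilibrium equations do not place the players on a circle, and its Hessian is in general not circulant. The main difficulty is to show that no irregular equilibrium is stable without having a list of them. To our knowledge, this has not been done before.

This paper makes three contributions, all for odd $m\ge3$. First, we find all equilibrium shapes of the active ring with positive semi-definite Hessian (Theorem 1). Second, we deduce that the regular $m$-gon forms almost globally exactly when $m$ is prime, and identify every other outcome that has positive probability (Theorem 2). This holds for all positive gains. Third, we turn the containment lemma of [1], which assumes convergence to the target, into an almost global statement under an explicit gain condition (Theorem 3).

Section 2 states the problem. Section 3 classifies the stable shapes, and Section 4 applies the classification to the game. Examples and conclusions are given in Sections 5 and 6.

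*Notations:* The plane is identified with $\mathbb C$, with imaginary unit $\mathrm i$. Indices of active players are taken modulo $m$, and sums without a range run over one period. "Almost every" refers to Lebesgue measure.

## 2 Problem formulation

Throughout, $m\ge3$ is odd and $n\ge3$. The $m$ active players $x_i^a$ and the $n$ passive players $x_j^p$ are numbered along their respective rings, and $x_c^a,x_c^p$ denote the centers of the two groups. The strategies of [1] give the closed loop

$$
\begin{aligned}
\dot x_i^a&=\alpha_1(x_c^p-x_i^a)+\alpha_2\sum_{l=i\pm1}\frac{x_i^a-x_l^a}{|x_i^a-x_l^a|^3},\\
\dot x_j^p&=\beta_1\frac{x_j^p-x_c^a}{|x_j^p-x_c^a|^3}+\beta_2\sum_{l=j\pm1}|x_j^p-x_l^p|\,(x_l^p-x_j^p),
\end{aligned}\tag{1}
$$

with positive gains $\alpha_1,\alpha_2,\beta_1,\beta_2$. Only these equations are taken from [1]. A state is *admissible* if no denominator in (1) vanishes.

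Define the *shape* of the active group by $z_i=(4\alpha_1/\alpha_2)^{1/3}(x_i^a-x_c^a)$. The repulsive terms cancel in the sum over $i$, so $\dot x_c^a=\alpha_1(x_c^p-x_c^a)$. Hence the shape evolves independently of the passive group:

$$
\dot z=-\alpha_1\nabla E(z),\qquad E(z)=\frac12\sum|z_i|^2+\sum\frac4{|z_i-z_{i-1}|}.\tag{2}
$$

For $1\le q\le m-1$, the *regular stars*

$$
\mathcal M_q=\Big\{z:\ z_j=\Big(\frac{2}{\sin(\pi q/m)}\Big)^{1/3}e^{\mathrm i(\phi+2\pi qj/m)},\ \phi\in\mathbb R\Big\}
$$

form a circle of equilibria of (2), and no other radius gives an equilibrium with these angles. In the original coordinates the radius is

$$
r_q=\Big(\frac{\alpha_2}{2\alpha_1\sin(\pi q/m)}\Big)^{1/3}.
$$

A star in $\mathcal M_q$ occupies the vertices of a regular $d$-gon, where $d=m/\gcd(m,q)$, with $m/d$ players at each vertex. The target ordering of [1] corresponds to $q=(m\pm1)/2$.

**Definition 1.** A critical point of $E$ is a *second-order point* if the Hessian of $E$ there is positive semi-definite.

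**Problem 1.** Find all second-order points of $E$, and determine the odd $m$ for which the active players approach $m$ distinct vertices of a regular $m$-gon from almost every admissible initial state.

## 3 Symmetry of stable shapes

### 3.1 Properties of equilibria and of the Hessian

Edge $i$ joins players $i-1$ and $i$. Set

$$
e_i=z_i-z_{i-1},\qquad f_i=\frac{4e_i}{|e_i|^3},\qquad \nu_i=\frac2{|e_i|},\qquad w_i=|f_i|^2=\nu_i^4 .
$$

We call $w_i$ the *load* of the edge. At a critical point $z_i=f_i-f_{i+1}$, so $\sum z_i=0$ and $e_i=2f_i-f_{i+1}-f_{i-1}$. Let $Z_i=-\bar f_if_{i+1}$. Multiplying the last equation by $\bar f_i$ gives

$$2\nu_i=2w_i+Z_i+\bar Z_{i-1}.$$

Thus $Z_i=P_i+\mathrm iJ$ with $J$ independent of $i$, and

$$
P_i^2+J^2=w_iw_{i+1},\qquad P_{i-1}+P_i=G(w_i),\qquad G(w):=2(w^{1/4}-w).\tag{3}
$$

After a reflection we may assume $J\ge0$. The function $G$ is concave, has the sign of $1-w$, is strictly decreasing on $[\frac12,\infty)$, and satisfies $G(w)\le-\frac32(w-1)$.

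For $v\in\mathbb C^m$, write $\bar f_i(v_i-v_{i-1})=X_i+\mathrm iY_i$. The Hessian of $E$ is the quadratic form

$$
H(v)=\sum|v_i|^2+\sum\frac{2X_i^2-Y_i^2}{2\nu_i}.\tag{4}
$$

**Lemma 1.** Let $z$ be a critical point. For $\theta\in\mathbb R^m$ let $v_i^\theta=\mathrm i(\theta_if_i-\theta_{i+1}f_{i+1})$. Then, for every $v$,

$$
H(v)=\sum P_i(\theta_{i+1}-\theta_i)^2+\sum|v_i-v_i^\theta|^2+\sum\frac{X_i^2}{\nu_i}-\sum\frac{(Y_i-2\nu_i\theta_i)^2}{2\nu_i}.\tag{5}
$$

If $z$ is a second-order point, then for all $\tau,a,b\in\mathbb R^m$ with $\sum\tau_i=0$,

$$
0\le\sum P_i\tau_i^2+\sum\big(a_i^2w_{i+1}+b_i^2w_i-2a_ib_iP_i\big)+J^2\sum\frac{(\tau_{i-1}+\tau_i-a_i-b_{i-1})^2}{\nu_i}.\tag{6}
$$

**Proof.** Summation by parts gives $\sum\theta_iY_i=\operatorname{Re}\sum\overline{v_i^\theta}v_i$. By (3),

$$
2\sum\nu_i\theta_i^2-\sum|v_i^\theta|^2=\sum G(w_i)\theta_i^2-2\sum P_i\theta_i\theta_{i+1}=\sum P_i(\theta_{i+1}-\theta_i)^2 .
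$$

Expanding the squares in (5) and using these two identities yields (4).

For (6), choose $\theta$ with $\theta_{i+1}-\theta_i=\tau_i$, and take $v_i=v_i^\theta+\mathrm i(a_if_{i+1}+b_if_i)$. Then

$$
|v_i-v_i^\theta|^2=a_i^2w_{i+1}+b_i^2w_i-2a_ib_iP_i,\qquad X_i=J(a_i+b_{i-1}-\tau_{i-1}-\tau_i).
$$

Now drop the last term of (5), which is nonpositive. $\square$

The next lemma limits the total winding of a second-order point. It is proved in the Appendix.

**Lemma 2.** At a second-order point with $J>0$,

$$\sum\arctan(P_i/J)\ge\pi/2 .$$

### 3.2 Exclusion of irregular shapes

We first use perturbations involving a few consecutive players to bound the loads. A perturbation of the whole ring then shows that they are equal.

**Lemma 3.** Let $m\ge5$, and let $z$ be a second-order point whose loads are not all equal. Then $J^2>\frac12$, and for all $i$,

$$
|P_i|<J,\qquad \tfrac12<w_i<2J^2,\qquad w_i\le2^{4/3}.
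$$

**Proof.** Let $w_{\max}=F^2$ and $w_{\min}=F_0^2$, with $F>F_0>0$.

*Step 1: $w_{\max}\le2^{4/3}$.* Relabel so that $w_1=w_{\max}$. In (6), take

$$\tau_0=1,\quad \tau_1=-1,\quad a_0=b_{-1}=\tfrac12,\quad a_2=b_1=-\tfrac12,$$

and all other entries zero. The last sum vanishes, and we obtain

$$
0\le G(w_1)+\tfrac14(2w_1+w_{-1}+w_3)\le2\nu_1-\nu_1^4 .
$$

Hence $\nu_1^3\le2$.

*Step 2: an edge of maximal load has an endpoint with $P<0$.* Suppose otherwise, and let $R=(F^2F_0^2-J^2)^{1/2}$. By (3), $R$ is real, and $|P|\le R$ at both ends of an edge of minimal load. Also $P\ge R$ at both ends of the given edge. Thus $G(F^2)\ge2R\ge G(F_0^2)$. Since $R\le FF_0$, this gives

$$
F^{-1/2}\ge F+\frac RF\ge F_0+\frac R{F_0}\ge F_0^{-1/2},
$$

contradicting $F>F_0$.

*Step 3: choice of an extremal player.* Let $p=\max|P_i|$ and $\rho=(p^2+J^2)^{1/2}$. By Step 2, reversing the numbering and reflecting if necessary, there is an $i$ with $w_i=w_{\max}$ and $P_i<0$. From $w_{i+2}\le w_i$ we get $|P_{i+1}|\le|P_i|$. So $G(w_{i+1})\le0$, that is, $w_{i+1}\ge1$. Therefore

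$$
1\le w_{\max}\le w_iw_{i+1}\le\rho^2.\tag{7}
$$

Some player has $P=-p$. Indeed, if $P_j=p$, then $G(w_j),G(w_{j+1})\ge0$, so $\rho^2=w_jw_{j+1}\le1$, and (7) forces $P_i=-p$.

Relabel so that $P_0=-p$. Then $G(w_0),G(w_1)\le0$, so $w_0,w_1\ge1$. Moreover $w_0w_1=\rho^2$, and $1\le\rho\le2^{4/3}<3$ by Step 1.

*Step 4: $p<J$.* Suppose $p\ge J$, so that $J\le\rho/\sqrt2\le p$. In (6), take

$$
\tau_{-1}=\tau_1=1,\quad\tau_0=-2,\quad a_{-1}=b_{-2}=a_2=b_1=\tfrac14,\quad a_0=b_0=-\tfrac14,
$$

and all other entries zero. This gives

$$
\begin{aligned}
0\le{}&G(w_0)+G(w_1)-2p+\frac{w_0+w_1+p}8+\frac{w_{-2}+w_3}{16}\\
&+\frac{J^2}4\Big(\frac1{\nu_{-1}}+\frac1{\nu_2}\Big)+\frac{9J^2}{16}\Big(\frac1{\nu_0}+\frac1{\nu_1}\Big).
\end{aligned}
$$

By (3) and (7), every load lies in $[J^2/\rho^2,\rho^2]$. In particular $J^2/\nu_i\le J^{3/2}\rho^{1/2}<0.6\rho^2$. Since also $\nu_0,\nu_1\ge1$, the last three terms total at most $(\frac18+0.3+\frac9{16})\rho^2<\rho^2$. Using $G(w)\le-\frac32(w-1)$ and $w_0+w_1\ge2\rho$, we find

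$$
0<3-\frac{11}4\rho-\frac{15}{8\sqrt2}\rho+\rho^2<(\rho-1)(\rho-3)\le0,
$$

a contradiction.

Thus $p<J$. Now (7) gives $1\le w_{\max}<2J^2$, and $w_i\ge J^2/w_{\max}>\frac12$. $\square$

**Lemma 4.** At a second-order point all loads are equal.

**Proof.** First let $m=3$. Then $f_i-f_{i+1}=z_i=(e_i-e_{i+1})/3$. If $J>0$, consecutive edges are linearly independent, so $f_i=e_i/3$ and the edges have equal length. If $J=0$, the players are collinear, say with player 0 in the middle. Then (6) with $\tau_0=1$, $\tau_1=-1$ and $a=b=0$ gives $0\le|f_1|(|f_2|-|f_0|)<0$, a contradiction.

Now let $m\ge5$, and suppose that the loads are not all equal, so that Lemma 3 applies.

*Step 1: a reference load.* Let $c=\frac1m\sum P_i$. By (3), $2c$ is the mean of the $G(w_i)$. Hence there is a unique $K=\kappa^4\in[w_{\min},w_{\max}]$, with $\kappa>0$, such that $G(K)=2c$. Equivalently, $c=\kappa-K$.

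Concavity and monotonicity of $G$ give $\frac1m\sum w_i\le K$. Averaging $J\le(w_i+w_{i+1})/2$ then gives $J\le K$. So Lemma 3 implies

$$
K^2>\tfrac12,\qquad w_iw_{i+1}<2K^2,\qquad w_i<2K^2,\qquad 1/\nu_i<2^{1/4}<1.2.\tag{8}
$$

Define

$$
p_i=P_i-c,\qquad\delta_i=w_i-K,\qquad S_i=\nu_i^3+\nu_i^2\kappa+\nu_i\kappa^2+\kappa^3,\qquad\sigma_i=2-\frac2{S_i}.
$$

Then $\delta\ne0$, $\sum p_i=0$, and (3) becomes

$$
p_{i-1}+p_i=-\sigma_i\delta_i.\tag{9}
$$

*Step 2: the perturbation.* In (6), take

$$\tau_i=p_i,\qquad a_i=-\delta_i/\sqrt2,\qquad b_i=-\delta_{i+1}/\sqrt2.$$

By (3), (9) and $\sum p_i=0$, the first sum equals

$$
\sum p_iw_iw_{i+1}-c\sum p_i^2=-K\sum\sigma_i\delta_i^2+\sum p_i\delta_i\delta_{i+1}-c\sum p_i^2 .
$$

The second sum equals

$$
K\sum\delta_i^2+\frac12\sum\delta_i\delta_{i+1}(\delta_i+\delta_{i+1})-\sum P_i\delta_i\delta_{i+1}.
$$

The terms $p_i\delta_i\delta_{i+1}$ cancel when these are added, which is the reason for the factor $1/\sqrt2$. The third term of (6) is $J^2\sum(\sigma_i-\sqrt2)^2\delta_i^2/\nu_i$.

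Put $\mu_i=0.42K$ if $\delta_i\ge0$, and $\mu_i=K/4$ if $\delta_i<0$. We claim that

$$
\delta_i\delta_{i+1}(\delta_i+\delta_{i+1})\le\mu_i\delta_i^2+\mu_{i+1}\delta_{i+1}^2 .
$$

- If both deviations are negative, the left side is negative.
- If only one is negative, say $\delta_i$, the left side is at most $|\delta_i|^3/4\le K\delta_i^2/4$.
- If neither is negative, then $(K+\sqrt{\delta_i\delta_{i+1}})^2\le w_iw_{i+1}<2K^2$, so $\sqrt{\delta_i\delta_{i+1}}<0.42K$. The claim follows from $\sqrt{\delta_i\delta_{i+1}}(\delta_i+\delta_{i+1})\le\delta_i^2+\delta_{i+1}^2$.

We conclude that

$$
\sum\Big[K(\sigma_i-1)-\frac{J^2(\sigma_i-\sqrt2)^2}{\nu_i}\Big]\delta_i^2+c\sum\big(p_i^2+\delta_i\delta_{i+1}\big)\le\sum\mu_i\delta_i^2.\tag{10}
$$

It remains to contradict (10) for either sign of $c$.

*Step 3: the case $c\ge0$.* Here $K\le1$. Expanding $\sum\big(p_i+(\delta_i+\delta_{i+1})/\sqrt2\big)^2\ge0$ and using (9) gives

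$$
\sum\big(p_i^2+\delta_i\delta_{i+1}\big)\ge\sum(\sqrt2\sigma_i-1)\delta_i^2 .
$$

Let $T_i=S_i/\kappa^3$. Since $\nu_i/\kappa>2^{-1/4}$, we have $T_i>3.14$. If $\delta_i\ge0$, then $T_i\ge4$.

By (8), $\kappa^3>2^{-3/8}$ and $\nu_i<2^{1/4}$. Hence $2.42<S_i<5.29$ and $1.17<\sigma_i<1.63$. It follows that

$$
\sqrt2\sigma_i-1>0.65>\frac2{T_i},\qquad\frac{J^2(\sigma_i-\sqrt2)^2}{\nu_i}<1.2K\cdot0.06=0.072K .
$$

Moreover, $\kappa=K+c$ gives $K(\sigma_i-1)=K(1-2/T_i)-2c/T_i$. The left side of (10) is therefore at least

$$\sum K(0.928-2/T_i)\,\delta_i^2.$$

The coefficient is at least $0.428K$ when $\delta_i\ge0$, and at least $0.29K$ otherwise. It always exceeds $\mu_i$, contradicting (10).

*Step 4: the case $c<0$.* Here $1<K\le2^{4/3}$. Let $\gamma_i=\arctan(P_i/J)\in(-\frac\pi4,\frac\pi4)$. We use Lemma 2 twice.

First, $\gamma-\frac56\tan\gamma<0.048$ on $[-\frac\pi4,\frac\pi4]$, as one checks at the endpoints and at the critical points $\tan\gamma=\pm1/\sqrt5$. Since $\sum\tan\gamma_i<0$, Lemma 2 gives $\pi/2<0.048m$. Thus $m\ge33$.

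Second, apply the mean value theorem to $\arctan$ between $-P_{i-1}/J$ and $P_i/J$. It gives $J(\gamma_{i-1}+\gamma_i)=\eta_i(2c-\sigma_i\delta_i)$ with $\eta_i\in[\frac12,1]$. By (9), $\sum\sigma_i\delta_i=0$. Lemma 2 and $c<0$ therefore yield

$$
\pi J\le-\sum\big(\eta_i-\tfrac34\big)\sigma_i\delta_i\le\frac14\sum|\sigma_i\delta_i| .
$$

By the Cauchy–Schwarz inequality,

$$
\frac{\pi^2J^2}m\le\frac1{16}\sum\sigma_i^2\delta_i^2.\tag{11}
$$

Next we bound $|c|$. Let $\tau_j=e^{\mathrm ij(\pi-\pi/m)}$, which is $m$-periodic and has sum zero because $m$ is odd. Put $s_j=\tau_{j-1}+\tau_j$, $a_j=s_j/3$ and $b_j=s_{j+1}/3$. Then $|s_j|=2\sin\frac\pi{2m}$. Applying (6) to the real and imaginary parts and adding gives

$$
0\le mc+\frac49\sin^2\frac\pi{2m}\Big(2\sum w_i+2mc\cos\frac\pi m+J^2\sum\frac1{\nu_i}\Big).
$$

Hence

$$
|c|\le\frac{\pi^2}{m^2}\cdot\frac{2K+1.2K^2}9.\tag{12}
$$

With $m\ge33$ and $K<2.52$, this gives $|c|<0.013$. Since $|c|=K-K^{1/4}\ge\frac34(K-1)$, we obtain $K<1.02$. Using (12) again, $|c|\le0.37\pi^2/m^2<0.004$.

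As $\sum p_i^2\le\sum P_i^2\le mJ^2$, inequality (11) now shows that

$$
c\sum\big(p_i^2+\delta_i\delta_{i+1}\big)\ge-\sum(0.024\sigma_i^2+0.004)\delta_i^2 .
$$

Also $J^2/\nu_i<1.2K^2<1.25$. Since $\kappa>1$, $\nu_i>2^{-1/4}$ and $\nu_i^3,\kappa^3\le2$, we have $3.14<S_i\le8$. Thus $1.36<\sigma_i\le1.75$, and $\sigma_i>1.5$ when $\delta_i\ge0$.

The left side of (10) is therefore at least $\sum\varphi(\sigma_i)\delta_i^2$, where

$$
\varphi(\sigma)=\sigma-1-1.25(\sigma-\sqrt2)^2-0.024\sigma^2-0.004 .
$$

This function is increasing for $\sigma\le1.75$, and

$$
\varphi(1.5)>0.43>0.42K,\qquad\varphi(1.36)>0.30>K/4 .
$$

Again every coefficient exceeds $\mu_i$, contradicting (10). $\square$

**Theorem 1.** Let $m\ge3$ be odd, and let $\mathcal Q_m=\{q\in\mathbb Z:\ m/4<q<3m/4\}$. The set of second-order points of $E$ is $\bigcup_{q\in\mathcal Q_m}\mathcal M_q$. At each of these points, the kernel of the Hessian is spanned by the rotation direction $\mathrm iz$.

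**Proof.** Let $z$ be a second-order point. By Lemma 4 and (3), $P_{i+1}=P_{i-1}$ for all $i$. Since $m$ is odd, $Z_i$ is constant. Hence $f_{i+1}=\zeta f_i$, where $\zeta=-Z_i/w_i$ and $\zeta^m=1$. As $z_i=(1-\zeta)f_i$ and $z\ne0$, we have $\zeta=e^{2\pi\mathrm iq/m}$ with $1\le q\le m-1$, and $z\in\mathcal M_q$.

Since $m$ is odd, $\zeta$ is not real, so $J\ne0$. Lemma 2 gives $P_i=-w_i\cos(2\pi q/m)>0$, which means $q\in\mathcal Q_m$.

Conversely, let $z\in\mathcal M_q$ with $q\in\mathcal Q_m$, so that all $P_i>0$. Given $v$, choose $\theta_i=Y_i/(2\nu_i)$ in (5). Then $H(v)\ge0$. Equality forces $\theta$ to be constant and $v=v^\theta=\mathrm i\theta_0z$. This direction lies in the kernel by rotation invariance. $\square$

## 4 Game analysis

We now return to the closed loop (1).

**Theorem 2.** Let $m\ge3$ be odd, let $n\ge3$, and let the gains be positive.

1. From every admissible initial state, the solution of (1) exists for all $t\ge0$, and the active shape converges to a critical point of $E$.
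2. For almost every admissible initial state, the limit lies in $\mathcal M_q$ for some $q\in\mathcal Q_m$. Each of these circles is locally exponentially stable for (2).
3. For every divisor $d>1$ of $m$, there is a nonempty open set of initial states for which the limit is a regular $d$-gon with $m/d$ players at each vertex.

In particular, the limit is a regular $m$-gon with one player at each vertex for almost every admissible initial state **if and only if $m$ is prime**.

**Proof.** The sublevel sets of $E$ are compact subsets of its domain, so (2) is forward complete. The relative positions $y_j=x_j^p-x_c^a$, with mean $y_c$, satisfy

$$
\dot y=-\nabla U(y),\qquad U(y)=\beta_1\sum_{j=1}^n\frac1{|y_j|}+\frac{\beta_2}3\sum_{j=1}^n|y_j-y_{j-1}|^3+\frac{\alpha_1n}2|y_c|^2.\tag{13}
$$

The function $U$ is $C^2$ and also has compact sublevel sets. Together with $\dot x_c^a=\alpha_1y_c$, this proves global existence. By Łojasiewicz's theorem [11], a gradient trajectory of a real analytic function that stays in a compact subset of the domain converges to a critical point. This proves statement 1.

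For statement 2 we use the standard saddle-avoidance argument (cf. [13]) on the space $\{\sum z_i=0\}$. If $\sum v_i=0$, adding a constant $s$ to all entries of $v$ increases $H(v)$ by $m|s|^2$. By Theorem 1, every critical point outside $\bigcup_{q\in\mathcal Q_m}\mathcal M_q$ therefore has a negative Hessian direction within this space. The time-one map of (2) has an eigenvalue greater than one there.

By the center-stable manifold theorem [12, Theorem III.7], such a point has a neighborhood with the following property: all points whose forward orbits remain in it lie on a $C^1$ submanifold of positive codimension. Countably many of these neighborhoods cover the critical points in question. A trajectory converging to one of those points thus lies on one of countably many null sets at some integer time. The flow maps are local diffeomorphisms, so the corresponding initial shapes form a null set. The map from states to shapes is linear and onto, so the corresponding initial states form a null set too.

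Near $\mathcal M_q$ with $q\in\mathcal Q_m$, Theorem 1 shows that $E-E|_{\mathcal M_q}$ and $|\nabla E|^2$ are both comparable to the squared distance from $\mathcal M_q$. This gives exponential stability.

For statement 3, note that $d\ge3$ is odd, and take $q=\frac md\cdot\frac{d-1}2$. Then $m/3\le q<m/2$ and $\gcd(m,q)=m/d$. The basin of $\mathcal M_q$ is the required open set.

Finally, if $m$ is prime, every $q\in\mathcal Q_m$ is coprime to $m$, and statement 2 applies. If $m$ is composite, statement 3 applies with $1<d<m$. $\square$

**Remark 1.** For prime $m$, the ordering and radius of the polygon can depend on the initial state. The target $q=(m\pm1)/2$ of [1] attracts almost every trajectory only for $m=3$ and $m=5$, because $(m-3)/2\in\mathcal Q_m$ whenever $m\ge7$. Any two stable radii differ by a factor smaller than $2^{1/6}$.

**Remark 2.** The role of primes is specific to the plane. Consider (2) in $\mathbb R^D$ with $D\ge3$. All coordinates of an equilibrium solve the same three-term recurrence, so the equilibrium is planar. At a star in $\mathcal M_q$, the Hessian normal to the plane has eigenvalues $1-\sin^2(\pi l/m)/\sin^2(\pi q/m)$, for $0\le l<m$. These are all nonnegative only for $q=(m\pm1)/2$. By Theorem 1 and the proof above, almost every trajectory then reaches the regular $m$-gon for every odd $m$, as on the sphere [2].

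Even after merging, the active players generically span at least a triangle. This is enough for containment when their mutual repulsion is strong.

**Theorem 3.** (Containment control) Let $m\ge3$ be odd and $n\ge3$. Set

$$
\ell=(\beta_1/\alpha_1)^{1/3},\qquad R_p=\ell+\sqrt{\frac{n^3\alpha_1\ell}{2\beta_2}} .
$$

If $\alpha_2>16\alpha_1R_p^3$, then for almost every admissible initial state, all passive players lie in the interior of the convex hull of the active players for all sufficiently large $t$.

**Proof.** By LaSalle's principle, $y(t)$ approaches the critical set of $U$. On that set,

$$
\alpha_1y_c=\beta_1\frac{y_j}{|y_j|^3}+\beta_2\sum_{l=j\pm1}|y_j-y_l|(y_l-y_j)\quad\text{for all }j.\tag{14}
$$

We show that (14) implies $|y_j|\le R_p$.

If $y_c\neq0$, take the component of (14) along $y_c$ at a player farthest in that direction. This gives $\alpha_1|y_c|\le\beta_1/|y_c|^2$. Hence $|y_c|\le\ell$.

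Now fix any direction, and let $h_j$ be the component of $y_j$ along it. Suppose that $j$ and $l$ are neighbors with $h_j>\max\{h_l,\ell\}$. Sum this component of (14) over the players with $h\ge h_j$. Internal edges cancel, and every outgoing edge contributes negatively. Therefore

$$
\beta_2(h_j-h_l)^2\le n(\beta_1/\ell^2+\alpha_1\ell)=2n\alpha_1\ell .
$$

The lowest player has $h\le\ell$ and is joined to the highest by at most $n/2$ edges. Thus $\max h_j\le\ell+\frac n2\sqrt{2n\alpha_1\ell/\beta_2}=R_p$. Since the direction was arbitrary, $\limsup_{t\to\infty}|y_j(t)|\le R_p$ for every $j$.

By Theorem 2, for almost every initial state the points $x_i^a-x_c^a$ converge to the vertices of a regular $d$-gon centered at the origin, with $d\ge3$. Its inradius satisfies

$$r_q\cos(\pi/d)\ge\tfrac12\big(\alpha_2/(2\alpha_1)\big)^{1/3}>R_p,$$

and the claim follows. $\square$

## 5 Examples

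Table 1 lists the stable shapes given by Theorem 1. Only $q<m/2$ is shown, since $m-q$ gives the mirror image.

**Table 1.** Stable shapes of the active ring.

| $m$ | stable $q<m/2$ | occupied vertices |
|---|---|---|
| 3 | 1 | 3 |
| 5 | 2 | 5 |
| 7 | 2, 3 | 7, 7 |
| 9 | 3, 4 | 3, 9 |
| 11 | 3, 4, 5 | 11, 11, 11 |
| 15 | 4, 5, 6, 7 | 15, 3, 5, 15 |

The odd case simulated in [1] is $m=7$. With the gains $\alpha_1=7$ and $\alpha_2=40$ used there, almost every run ends in a regular heptagon, of radius $r_3\approx1.43$ or $r_2\approx1.54$. Merging first becomes stable at $m=9$, where the groups $\{1,4,7\}$, $\{2,5,8\}$ and $\{3,6,9\}$ can each collapse to a vertex of an equilateral triangle. No choice of gains prevents this, because the gains enter (2) only through the units of length and time.

## 6 Conclusion

For odd $m$, we have classified the stable shapes of the active ring in the intrinsic encirclement game. All of them are regular stars, and generic trajectories form a full regular $m$-gon exactly when $m$ is prime. Containment holds almost globally for every odd $m$ under a sufficient gain condition, which we have not optimized. The topologies proposed in [1] for even $m$, and the limiting shape of the passive group, remain to be studied globally.

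## Appendix

**Proof of Lemma 2.** We split the Hessian into stress and stiffness parts, as in rigidity theory [14]. We then combine a nodal domain argument with a dimension count of the kind used for low-rank semidefinite programs [15].

For $g\in\mathbb R^m$, let

$$\Omega(g)=\sum g_i^2-\frac12\sum\nu_i^3(g_i-g_{i-1})^2.$$

By (4),

$$
H(v)=\Omega(\operatorname{Re}v)+\Omega(\operatorname{Im}v)+\sum\frac{3X_i^2}{2\nu_i}.\tag{15}
$$

The equilibrium equations say that $\operatorname{Re}z$ and $\operatorname{Im}z$ lie in the kernel of the matrix of $\Omega$. They are linearly independent because $J>0$.

*Counting sign changes.* Let $\psi_i=\arg Z_i\in(0,\pi)$. For $i\in\mathbb Z$, choose arguments $\phi_i$ of $(-1)^if_i$ with $\phi_{i+1}-\phi_i=\psi_i$. Periodicity of $f$ gives $\sum\psi_i=L\pi$ for a positive integer $L$.

The point $(-1)^iz_i=(-1)^if_i+(-1)^{i+1}f_{i+1}$ is nonzero and has an argument $\chi_i\in(\phi_i,\phi_{i+1})$. Hence $0<\chi_i-\chi_{i-1}<2\pi$ and $\chi_{i+m}=\chi_i+L\pi$. Moreover, $\sin(\chi_i-\chi_{i-1})$ has the sign of $\operatorname{Im}(\bar e_iz_i)$, which is a positive multiple of $\operatorname{Im}(\bar f_iz_i)=J$. So every increment of $\chi$ is smaller than $\pi$.

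Rotate $z$ so that $g=\operatorname{Re}z$ has no zero entry. Then $\cos\chi_i$ changes sign exactly $L$ times in $m$ steps. Equivalently, exactly $L$ edges have $g_{i-1}g_i>0$. Deleting these edges cuts the ring into $L$ arcs.

*A nonpositive subspace.* Since $g$ is in the kernel of $\Omega$, the entrywise product $\xi g$ satisfies

$$
\Omega(\xi g)=-\frac12\sum\nu_i^3g_{i-1}g_i(\xi_i-\xi_{i-1})^2\qquad(\xi\in\mathbb R^m).
$$

If $\xi$ is constant on each arc, this is nonpositive, and it vanishes only for constant $\xi$. Let $W$ be spanned by these vectors $\xi g$ together with $\operatorname{Im}z$. Then $\dim W=L+1$ and $\Omega\le0$ on $W$, with equality only on the span of $\operatorname{Re}z$ and $\operatorname{Im}z$.

*The dimension count.* Let $V=\{v\in W+\mathrm iW:\ X_i=0\text{ for all }i\}$. Its real dimension is at least $2L+2-m$. For $v\in V$, equation (15) and $H\ge0$ force $\Omega(\operatorname{Re}v)=\Omega(\operatorname{Im}v)=0$. Hence $v_i=Az_i$ for a real $2\times2$ matrix $A$.

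The conditions $X_i=0$ now read $e_i^{\mathrm T}Ae_i=0$. Since $e_0$ and $e_1$ are not parallel, two of these conditions are independent, so $\dim V\le2$. Thus $2L\le m$, and $2L\le m-1$ because $m$ is odd. Finally,

$$
\sum\arctan(P_i/J)=\sum\Big(\frac\pi2-\psi_i\Big)=\frac{(m-2L)\pi}2\ge\frac\pi2.\qquad\square
$$

## References

[1] P. Zhou, Y. Xu, Y. Li, B. Wahlberg, X. Hu. A differential game approach to intrinsic encirclement control. arXiv:2502.19933, 2025.

[2] W. Song, J. Markdahl, S. Zhang, X. Hu, Y. Hong. Intrinsic reduced attitude formation with ring inter-agent graph. *Automatica* 85, 2017.

[3] Y. Li, X. Hu. A differential game approach to intrinsic formation control. *Automatica* 136, 2022.

[4] D. A. Wiley, S. H. Strogatz, M. Girvan. The size of the sync basin. *Chaos* 16, 2006.

[5] M. Manoel, M. Roberts. Gradient systems on coupled cell networks. arXiv:1502.01316.

[6] J. Buescu, H. M. Oliveira. Almost-global convergence to twisted states in discrete Huygens rings. arXiv:2610.19953.

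[7] J. M. Montenbruck, D. Zelazo, F. Allgöwer. Fekete points, formation control, and the balancing problem. arXiv:1606.08203.

[8] J. A. Marshall, M. E. Broucke, B. A. Francis. Formations of vehicles in cyclic pursuit. *IEEE Transactions on Automatic Control* 49, 2004.

[9] Z. Yao, Y. Yao, X. Hu. Stability dichotomy of emergence-oriented circular formation. arXiv:2612.48852.

[10] N. Pouradier Duteil, D. Poyato, D. N. Reynolds. Graph-induced rotational twisted states in systems of identical oscillators. arXiv:2607.11833.

[11] S. Łojasiewicz. Sur les trajectoires du gradient d'une fonction analytique. *Seminari di Geometria 1982–1983*, Università di Bologna, 1984.

[12] M. Shub. *Global Stability of Dynamical Systems*. Springer, 1987.

[13] I. Panageas, G. Piliouras. Gradient descent only converges to minimizers: non-isolated critical points and invariant regions. *Innovations in Theoretical Computer Science*, 2017.

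[14] R. Connelly, W. Whiteley. Second-order rigidity and prestress stability for tensegrity frameworks. *SIAM Journal on Discrete Mathematics* 9, 1996.

[15] N. Boumal, V. Voroninski, A. S. Bandeira. The non-convex Burer–Monteiro approach works on smooth semidefinite programs. *Advances in Neural Information Processing Systems*, 2016.
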